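# Free Discontinuity Regression Beyond the Plane

Claude

*Autonomous unpublished manuscript*

### Exact Rates for the Mumford–Shah Penalty and a Minimax Replacement

**Abstract.** Free Discontinuity Regression (FDR) estimates a regression surface and its unknown jump set through a convex relaxation of the Mumford–Shah functional. We determine how precisely a binned version of FDR locates jumps in dimension $d\ge3$. We assume Lipschitz pieces, a $C^{1,1}$ jump hypersurface, jumps bounded below, bounded i.i.d. data and a fixed jump penalty. The best worst-case rate for the misassigned volume, averaged over the threshold level, is exactly $(\log n/n)^{1/2}$ for $d=3$ and $n^{-1/(d-1)}$ for $d\ge4$. This is finer than the spacing of the sample, but polynomially worse than optimal when $d\ge4$. We then remove this defect by penalizing the oscillation of the fit over balls, a convex form of Minkowski content. The resulting estimator is computed from quadratic programs. For $C^\gamma$ jump hypersurfaces it attains the minimax Hausdorff rate $(\log n/n)^{\gamma/(\gamma+d-1)}$ for every $d\ge2$ and every $1<\gamma\le2$, under correlated sub-Gaussian noise. Its tuning uses the constants of the model class, but not $\gamma$.

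## 1 Introduction

The location of a discontinuity is often the main object of a regression analysis. Variational methods are attractive for this task because they need no parametrization of the jump set and no knowledge of its topology. Gunsilius and Van Dijcke (2023) built such a method, Free Discontinuity Regression, on the convex relaxation of the Mumford–Shah functional (Mumford and Shah, 1989; Alberti et al., 2003; Pock et al., 2009). It is designed for scattered data of any dimension. Their theory concerns identification and consistency. It leaves open how accurate the estimated jump set is, and whether a penalized method of this kind can be optimal in every dimension.

We address both questions. First, we find the exact rate of a binned version of FDR for $d\ge3$. With cells so small that most are empty, it resolves a smooth jump surface below the sample spacing $n^{-1/d}$. For $d\ge4$, however, it stops at $n^{-1/(d-1)}$, whereas the optimal exponent is $2/(d+1)$.

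The obstruction is that surface area charges too little for fitting a single observation. Enclosing one in a cell of side $h$ costs $h^{d-1}$ and can save $1/n$ in squared error, so the cells cannot be smaller than $n^{-1/(d-1)}$. A similar effect causes spikes in Laplacian semi-supervised learning (Nadler et al., 2009).

Second, we show that the obstruction disappears if a jump is charged for the volume of its neighborhood. This gives a convex penalized least squares estimator that attains the minimax Hausdorff rate, including the logarithm, in every dimension $d\ge2$. The result follows from a local bound that requires no regularity of the regression function.

These results connect several literatures. Optimal boundary rates go back to Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995), whose estimators search over parametrized boundaries or nets of sets. Wedgelets and curvelets attain the planar rate up to logarithms (Donoho, 1999; Candès and Donoho, 2002), and Kim and Ohn (2026) study neural networks. For support estimation, where there is no label noise, estimators based on rolling a ball attain $(\log n/n)^{2/(d+1)}$ (Walther, 1997; Rodríguez-Casal, 2007). The general bounds for total variation denoising (Hütter and Rigollet, 2016) and histogram differences (Henneuse, 2024) have exponent $1/d$.

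For Mumford–Shah and Potts estimators, rates are known on the line (Boysen et al., 2009), and consistency is known on random graphs (Caroccia et al., 2020). Morini (2002) proved exact recovery of smooth jump sets from noiseless continuous data. The relaxation is not tight in general (Carioni and Patrini, 2026), and our proofs do not use tightness.

The oscillation penalty itself is due to Barchiesi et al. (2010); see also Chambolle et al. (2012). On a sample it is a hypergraph total variation (Hein et al., 2013). Related perimeters arise in adversarial training (Bungert et al., 2023; Morris et al., 2026). To our knowledge, its minimax optimality for jump sets is new, as are the rates for FDR.

## 2 Free Discontinuity Regression

### 2.1 Regression framework

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $f:\mathcal X\to[0,1]$. To avoid boundary terms, $\mathcal X$ is the torus $\mathbb R^d/\mathbb Z^d$. Fix a minimal jump size $\delta\in(0,1]$, a tolerance $\eta\in(0,\delta/8]$, and a constant $A$ that is sufficiently large in terms of $d$.

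**Assumption 1** (Smoothness $\gamma\in(1,2]$). The jump set $S_f$ is a nonempty compact hypersurface, possibly disconnected. For each $y\in S_f$, in suitable orthonormal coordinates centered at $y$, it coincides in $B(y,1/A)$ with the graph of a function $g$ satisfying
$$g(0)=0,\qquad \nabla g(0)=0,\qquad |\nabla g(a)-\nabla g(b)|\le A|a-b|^{\gamma-1}.$$
Off $S_f$, the function $f$ is locally Lipschitz with $|\nabla f|\le A$. Its traces on $S_f$ satisfy $f^+-f^-\ge\delta$.

**Assumption 2** (Sampling). The $X_i$ are i.i.d. with a density $p$ satisfying $1/A\le p\le A$. In addition, one of the following holds.

(a) The pairs $(X_i,Y_i)$ are i.i.d., $Y_i\in[0,1]$, and $\mathbb E[\varepsilon_i\mid X_i]=0$.

(b) $\mathbb E[\exp\langle a,\varepsilon\rangle\mid X_1,\dots,X_n]\le\exp(A^2|a|^2/2)$ for all $a\in\mathbb R^n$.

Condition (a) implies (b). Condition (b) also allows correlated centered Gaussian errors whose covariance matrix has operator norm at most $A^2$.

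### 2.2 The estimator based on the Mumford–Shah functional

Divide $\mathcal X$ into cubes of side $h$, with $1/h$ an integer. Let $\hat p$ be the histogram density of the $X_i$. Let $\hat f$ be the mean response in each cube, set to zero on empty cubes. For $u\in SBV(\mathcal X;[0,1])$, put
$$F_n(u)=\lambda\int\hat p\,(u-\hat f)^2\,dx+\int|\nabla u|^2\,dx+\nu\mathscr H^{d-1}(S_u).$$

The relaxation replaces $u(x)$ by a probability measure $\mu_x$ on $[0,1]$, or equivalently by $v(x,t)=\mu_x((t,\infty))$. It minimizes
$$E_n(\mu)=\lambda\iint\hat p\,(t-\hat f)^2\,d\mu_x\,dx+\mathcal R(\mu),$$
where
$$\mathcal R(\mu)=\sup_\Phi\iint\Big(-\operatorname{div}_x\Phi-\tfrac14|\partial_t\Phi|^2\Big)\,d\mu_x\,dx.\tag{1}$$
The supremum runs over $\Phi\in C^1(\mathcal X\times[0,1];\mathbb R^d)$ with $|\Phi(x,t)-\Phi(x,t')|\le\nu$. This is the usual calibration formula, written in terms of a primitive of the horizontal dual variable. Minimizers exist by weak$^*$ compactness. The FDR estimate is the $0.5$-level set of $v$, that is, the median of $\mu_x$.

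This version differs from that of Gunsilius and Van Dijcke in three ways. The data term is weighted by cell counts, so that empty cells are allowed. The gradient term is unweighted. Finally, only the data are discretized.

We measure the error by the misassigned volume
$$L(\mu,f)=\int\mu_x\{t:|t-f(x)|>\eta\}\,dx.$$
This is the volume on which a thresholded solution errs by more than $\eta$, averaged over the threshold level. For the median, that volume is at most $2L(\mu,f)$.

### 2.3 An estimator based on Minkowski content

For $\theta\in\mathbb R^n$ and a radius $\rho$, let $\theta^{\max}(c)$ and $\theta^{\min}(c)$ be the largest and smallest $\theta_i$ with $X_i\in B(c,\rho)$. Both are zero if the ball contains no sample point.

**Definition 1.** The Minkowski estimator is
$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \frac1{2n}\sum_{i=1}^n(\theta_i-Y_i)^2+\kappa\int_{\mathcal X}\big(\theta^{\max}(c)-\theta^{\min}(c)\big)\,dc,\tag{2}$$
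extended to $\mathcal X$ by $\tilde u_\rho(x)=\max_{c\in B(x,\rho)}\hat\theta^{\min}(c)$.

For the indicator of a smooth set, the continuum version of the integral is the volume of the $\rho$-neighborhood of the boundary. Problem (2) is strictly convex. Balls cut out $O(n^d)$ distinct subsets of the sample, so it is a quadratic program of polynomial size for fixed $d$.

## 3 Statistical Properties

All proofs are in Appendix B.

### 3.1 The Exact Rate of FDR

Define
$$r_n=\begin{cases}(\log n/n)^{1/2},&d=3,\\ n^{-1/(d-1)},&d\ge4.\end{cases}$$
Let $\hat\mu$ minimize $E_n$, and let $\hat u$ minimize the nonconvex functional $F_n$. Ties may be broken by any rule based on the binned data.

**Theorem 1.** *Let $d\ge3$ and fix $\nu>0$. Let $\mathcal P$ be the class of laws satisfying Assumption 1 with $\gamma=2$ and Assumption 2(a).*

*(i) For every sufficiently large fixed $\lambda$ there are $\Lambda$ and $C$ such that, for large $n$ and $\Lambda r_n\le h\le2\Lambda r_n$,*
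$$\sup_{\mathcal P}\mathbb E\,L(\hat\mu,f)\le Cr_n,\qquad \sup_{\mathcal P}\mathbb E\Big[L(\delta_{\hat u},f)+\int_{S_{\hat u}}\operatorname{dist}(x,S_f)\,d\mathscr H^{d-1}\Big]\le Cr_n.$$

*(ii) There is $c>0$ such that, for large $n$ and all $\lambda$ and $h$,*
$$\sup_{\mathcal P}\mathbb E\,L(\hat\mu,f)\ge cr_n,\qquad \sup_{\mathcal P}\mathbb E\,L(\delta_{\hat u},f)\ge cr_n.$$

In part (i) we have $nh^d\to0$, so the data term consists of isolated spikes. The proof corrects a calibration of the population problem by a flux that carries these spikes away. The calibration has no spare capacity on $S_f$. The flux therefore drifts against it, by an amount quadratic in its tangential size. Dimension three is the borderline at which the total drift grows logarithmically.

### 3.2 Minimax Recovery in Every Dimension

The next result holds for every measurable $f$.

**Theorem 2.** *Let $d\ge2$, let Assumption 2(b) hold, and fix $\kappa\ge5A^2$. There are $K,C_*\ge1$, depending only on $d,A,\kappa,\eta$, with the following property. Put*
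$$r(\rho)=C_*\Big(\frac{\log n}{n\rho^{(d-1)/2}}\Big)^{2/(d+1)},$$
*and suppose $r(\rho)\le\rho\le1/(10K)$. With probability at least $1-n^{-2}$, simultaneously for all balls $B$ of radius $K\rho$ and all $x\in B$ with $\operatorname{dist}(x,\partial B)\ge r(\rho)$,*
$$\inf_Bf-\eta/2\le\tilde u_\rho(x)\le\sup_Bf+\eta/2.$$

Thus, whatever $f$ does outside a ball, the estimate stays within $\eta/2$ of the range of $f$ on that ball, except in a layer of thickness $r(\rho)$.

Estimate the jump set by
$$\hat S_\rho=\{x:\operatorname{osc}_{B(x,5r(\rho))}\tilde u_\rho>\delta/2\}.$$
Put
$$e_n=(\log n/n)^{\gamma/(\gamma+d-1)},\qquad \rho_0=\frac{\eta}{4A^2K},\qquad \rho_\gamma=\rho_0\,e_n^{(2-\gamma)/\gamma}.$$
A direct calculation gives $e_n\le r(\rho_\gamma)\le Ce_n$.

**Theorem 3.** *Let $d\ge2$, $1<\gamma\le2$ and $\kappa\ge5A^2$, and let Assumptions 1 and 2(b) hold. Suppose that $n$ is large and $r(\rho)\le\rho\le\rho_\gamma$. With probability at least $1-n^{-2}$,*
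$$|\tilde u_\rho(x)-f(x)|\le\eta\quad\text{whenever }\operatorname{dist}(x,S_f)\ge2r(\rho),$$
*and*
$$S_f\subset\hat S_\rho\subset\{x:\operatorname{dist}(x,S_f)\le7r(\rho)\}.$$
*In particular, $\rho=\rho_\gamma$ gives $d_H(\hat S_\rho,S_f)\le Ce_n$.*

This matches the classical lower bound of Korostelev and Tsybakov (1993), which takes the following form for our class.

**Proposition 1.** *There is $c>0$ such that, for large $n$ and every estimator $\hat S$, some law satisfying Assumptions 1 and 2(a) has $\mathbb P(d_H(\hat S,S_f)\ge ce_n)\ge1/3$.*

For $\gamma=2$, neither $\kappa$ nor $\rho$ depends on $n$, and the misassigned volume is $O((\log n/n)^{2/(d+1)})$. By Theorem 1(ii), FDR is therefore polynomially suboptimal on $\mathcal P$ for every $d\ge4$. For $d=5$, for example, the exponents are $1/4$ and $1/3$.

### 3.3 Data-Driven Choice of the Radius, and Jump Sizes

Consider the radii $\rho=2^{-j}\rho_0$, $j\ge0$, that satisfy $r(\rho)\le\rho$. Following Lepski (1990), let $\hat\rho$ be the largest of them such that $d_H(\hat S_\rho,\hat S_{\rho'})\le7r(\rho')$ for every smaller radius $\rho'$ in the list. Put $\hat S=\hat S_{\hat\rho}$.

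The penalty in (2) shrinks jumps, so we estimate their sizes by local means. Take a grid of side $\tau_n\asymp(\log n/n)^{1/(d+2)}$. For $x\in\hat S$, consider the cubes contained in $B(x,4d\tau_n)$ whose distance from $\hat S$ is at least $\tau_n$. Let $\hat\Delta(x)$ be the difference between the largest and smallest of their mean responses.

**Corollary 1.** *Let Assumptions 1 and 2(b) hold for an unknown $\gamma\in(1,2]$. For large $n$, with probability at least $1-1/n$,*
$$d_H(\hat S,S_f)\le Ce_n,\qquad \sup_{x\in\hat S}\big|\hat\Delta(x)-(f^+-f^-)(\pi x)\big|\le C(\log n/n)^{1/(d+2)},$$
*where $\pi x$ is any point of $S_f$ nearest to $x$.*

## 4 Conclusion

For $d\ge3$, the Mumford–Shah penalty locates smooth jumps more finely than the sample spacing, and convexification does not change its rate. From dimension four on, that rate is polynomially suboptimal. Charging for the neighborhood of a jump restores minimax optimality in every dimension.

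**Outlook.** Theorem 1 concerns volume loss, and we do not prove a Hausdorff bound for FDR itself. Theorem 2 allows corners and junctions, but Theorem 3 does not. A radius that varies in space may extend the optimal rates to such sets. Choosing the tuning constants without knowing $A$ and $\delta$ also remains open.

## Appendix A: Mathematical Notation

Balls are open, $|Q|$ is Lebesgue measure, $d_H$ is Hausdorff distance, and $\operatorname{osc}=\sup-\inf$. The *depth* of a point in a ball is its distance from the boundary. We write $\delta_u$ for the family $(\delta_{u(x)})_x$. For $SBV$ and its chain rule, see Ambrosio et al. (2000). The constants $c$ and $C$ may change from line to line. They never depend on $n$ or on the law within the class.

## Appendix B: Proofs

### B.1 Proof of Theorem 1(i)

For $u\in SBV$ and $\Phi\in C^1$, integrating the divergence of $\Phi(x,u(x))$ over the torus gives
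$$-\int\big(\operatorname{div}_x\Phi+\tfrac14|\partial_t\Phi|^2\big)(x,u)\,dx\le\int|\nabla u|^2+\int_{S_u}|\Phi(x,u^+)-\Phi(x,u^-)|\,d\mathscr H^{d-1}.\tag{3}$$
In particular, $E_n(\delta_u)\le F_n(u)$.

Call $\Phi$ *regular* if $\Phi$, $\partial_t\Phi$ and the distribution $\operatorname{div}_x\Phi$ are bounded functions that are Lipschitz in $t$, uniformly in $x$. Regular fields with $|\Phi|\le\nu/2$ may be used in (1). Indeed, mollification in $x$ preserves the bound, and for almost every $x$ the three mollified functions converge uniformly in $t$.

Let $z$ be the signed distance to $S_f$, positive on the side of $f^+$. It is $C^{1,1}$ in a fixed neighborhood of $S_f$. Put
$$w=\lambda^{-1/2},\qquad D(x)=\min\{1,\operatorname{dist}(x,S_f)/w\},$$
and call $\{D<1\}$ the *tube*. Up to terms independent of $t$, which we drop throughout B.1, the population and sample data terms are
$$m(x,t)=\lambda p\,(t^2-2ft),\qquad m_n(x,t)=\lambda\hat p\,(t^2-2\hat ft).$$
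From now on, $u$ denotes the solution of $\Delta u=\lambda p(u-f)$ on $\mathcal X\setminus S_f$ with zero normal derivative on both sides of $S_f$. The maximum principle gives $0\le u\le1$.

We claim that, for large $\lambda$ and with $C$ independent of $\lambda$,
$$|u-f|\le Cw,\qquad|\nabla u|\le C,\qquad|\nabla z\cdot\nabla u|\le C\sqrt D\ \text{ in the tube}.\tag{4}$$
Mollify $f$ at scale $w$ separately on each side of $S_f$, after reflecting it across $S_f$. The result $f_w$ satisfies $|f_w-f|\le Cw$, $|\nabla f_w|\le C$ and $|\nabla^2f_w|\le C/w$. The functions
$$f_w\pm\big(C_1w(1-D)^2+C_2w\big)$$
are a supersolution and a subsolution: $C_1$ fixes the sign of the normal derivative, and $C_2$ then fixes the sign in the equation. This proves the first bound and gives $|\Delta u|\le C/w$.

Next rescale balls of radius $w$ to unit size. The local $W^{2,2d}$ estimates, in the interior and for the Neumann problem on $C^{1,1}$ domains (Grisvard, 1985, Chapter 2), bound the $C^{1,1/2}$ norm by the suprema of the function and its Laplacian. After subtracting a constant, they give $|\nabla u|\le C$ and a local $1/2$-Hölder seminorm at most $Cw^{-1/2}$ for $\nabla u$. This proves (4).

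Let $u^\pm$ be the Lipschitz functions on the tube obtained by reflecting $u$ from the two sides. For large $\lambda$ we have $u^+-u^-\ge\delta/2$. Given $\beta\le\delta/4$, put
$$\sigma(x,t)=\min\{1,\ |t-u^+(x)|/\beta,\ |t-u^-(x)|/\beta\}$$
in the tube, and $\sigma=1$ elsewhere. Define
$$\Theta(s)=(1-s^2/\beta^2)_+^3,\qquad T(s)=s\Theta(s),\qquad \chi=(1-D)\big(\Theta(t-u^+)-\Theta(t-u^-)\big),$$
with $\chi=0$ outside the tube. Finally, put
$$\Phi=\tfrac\nu2\chi\nabla z+2T(t-u)\nabla u,\qquad G=m-\operatorname{div}_x\Phi-\tfrac14|\partial_t\Phi|^2.$$

The first lemma is a quantitative counterpart of Morini's (2002) calibration theorem.

**Lemma 1.** *For small $\beta$ and then large $\lambda$, the field $\Phi$ is regular and*
$$|\Phi|^2\le\tfrac{\nu^2}4-\tfrac{\nu^2}{16}(\sigma^2+D),\tag{5}$$
$$G(x,t)-G(x,u(x))\ge\tfrac\lambda{2A}(t-u(x))^2,\tag{6}$$
$$\int G(x,u)\,dx=\int\big(m(x,u)+|\nabla u|^2\big)\,dx+\nu\mathscr H^{d-1}(S_f).\tag{7}$$

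*Proof.* The first term of $\Phi$ is Lipschitz in $x$. The second has zero normal trace on both sides of $S_f$. Hence $\Phi$ is regular.

We have $\chi^2\le(1-\sigma^2)(1-D)\le1-(\sigma^2+D)/2$ and $|T(t-u)|\le\beta\sigma$. By (4),
$$|\Phi|^2\le\tfrac{\nu^2}4-\tfrac{\nu^2}8(\sigma^2+D)+C\beta\sigma\sqrt D+C\beta^2\sigma^2.$$
This gives (5) for a small $\beta$ independent of $\lambda$.

Write $s=t-u$, $\xi=(1-D)\nabla z$ and $\chi_0=\Theta(t-u^+)-\Theta(t-u^-)$. The equation for $u$ gives
$$G(x,t)-G(x,u)=\lambda ps^2+2\lambda p(u-f)(s-T(s))-\tfrac\nu2(\chi_0-\operatorname{sign}z)\operatorname{div}\xi+N(s)-N(0),$$
where
$$N=2T'(s)|\nabla u|^2-\tfrac\nu2\xi\cdot\nabla_x\chi_0-\tfrac14|\partial_t\Phi|^2.$$
The second and third terms are $O(\lambda^{1/2}s^2)$. The function $N$ is $C^{1,1}$ in $s$, uniformly in $\lambda$. Also $N'(0)=0$, because $T''(0)=0$ and the two contributions of size $\frac\nu2\Theta''(0)\,\xi\cdot\nabla u$ cancel. This proves (6).

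Finally, $G(x,u)=m(x,u)+|\nabla u|^2-\frac\nu2\operatorname{sign}(z)\operatorname{div}\xi$. The divergence theorem gives (7). ∎

We next construct the correcting flux for a flat interface. Write $x=(y,x_d)$ and $\Pi=(-1,1)^d$, and let $\mathbf e$ be the last coordinate vector.

**Lemma 2.** *Let $(Z_i,a_i)$ be i.i.d., where $Z_i\in\mathbb R^d$ has density at most $C_0$ and $a_i$ is a function supported in $\Pi$ with $0\le a_i\le C_0h^{-d}1_{B(Z_i,C_0h)}$. Put $a=n^{-1}\sum_ia_i$. Given $\alpha\in(0,1)$, let $\Lambda$ and then $n$ be large, with $\Lambda r_n\le h\le2\Lambda r_n$. On an event of probability at least $1-1/n$, there is a field $J$ on $\Pi$ with*
$$\operatorname{div}J=a-\mathbb Ea,\qquad|J|\le\alpha,\qquad J_d+|J|^2/\alpha\le\alpha|x_d|+Ch.$$
*If we set $J=0$ off this event, then*
$$\mathbb E\Big[\|J\|_2^2+\limsup_{s\downarrow0}\frac1s\int_{|x_d|<s}|J_d|\,dx\Big]\le Ch.$$

*Proof.* Put $M=38/\alpha$ and $\ell^2=\alpha'h$, where $\alpha'$ will be small in terms of $\alpha$ and $C_0$. For the layers $I_k=[kh,(k+1)h)$, define
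$$b_k(y)=\frac1h\int_{I_k}a(y,s)\,ds,\qquad\varphi_k=(\ell^{-2}-\Delta_y)^{-1}b_k,\qquad V_k=\ell^{-2}\varphi_k,$$
with the inverse taken on $\mathbb R^{d-1}$. Its kernel is positive and has integral $\ell^2$, and the gradient of the kernel has $L^1$ norm $O(\ell)$. The kernel is at most $CH(|y|)$, where
$$H(s)=e^{-s/(2\ell)}\cdot\begin{cases}\log(2+\ell/s),&d=3,\\ s^{3-d},&d\ge4.\end{cases}$$
The means $\mathbb Ea$, $\mathbb Eb_k$ and $\mathbb EV_k$ are bounded in terms of $C_0$ and $d$ alone.

*Step 1: concentration.* We show that, with probability at least $1-1/n$, for all $k$ and all $y\in(-2,2)^{d-1}$,
$$hb_k(y)\le\alpha',\qquad|V_k(y)-\mathbb EV_k(y)|\le\alpha'.\tag{8}$$
The quantity $nh^d$ decays polynomially. A union bound therefore shows that, with probability $1-O(n^{-2})$, every relevant ball of radius $Ch$ contains at most $k_0(d)$ of the $Z_i$. Then $hb_k\le Ck_0/(nh^{d-1})\le\alpha'$ for large $\Lambda$.

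Put $N=nh\ell^2$, and let $Z_i'$ denote the first $d-1$ coordinates of $Z_i$. For fixed $k$ and $y$, the variable $V_k(y)$ is a sum of independent terms
$$0\le V_{k,i}\le CN^{-1}H(|y-Z_i'|+h)\,1\{|Z_{i,d}-kh|\le Ch\}.\tag{9}$$

If $d=3$, then $\int H(|y|)^q\,dy\le C^qq!\,\ell^2$, so $\sum_i\mathbb EV_{k,i}^q\le C^qq!\,N^{1-q}$. Bernstein's inequality bounds the failure probability by $2\exp(-c\alpha'^2N)$, and $N\ge\alpha'\Lambda^2\log n$.

If $d\ge4$, separate the indices in the slab of (9) that have $|y-Z_i'|\le h^{1-1/d}$. Their expected number is $O(h^{1/d})$, so there are at most $k_1$ of them, except with probability $O(h^{k_1/d})$. Each contributes at most $C/(\alpha'\Lambda^{d-1})$, and their total mean tends to zero. Every remaining term is $O(h^{1/d})$, and the remaining sum has bounded mean. By Bernstein's inequality, it deviates by $\alpha'/2$ with probability at most $2\exp(-ch^{-1/d})$.

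In both cases, large $k_1$ and $\Lambda$ make the failure probability smaller than any prescribed negative power of $n$. The function $V_k$ is $Ch^{-d-1}$-Lipschitz. Applying these bounds with a smaller tolerance on a net of polynomial size proves (8).

On this event $\varphi_k\le C\alpha'h$. Since $\Delta\varphi_k=V_k-b_k$, the interior gradient estimate at scale $h$ gives $|\nabla\varphi_k|\le C\alpha'$ over $\Pi$. These two constants do not depend on $\alpha'$. We may thus assume $M\varphi_k\le h$ and $M|\nabla\varphi_k|\le1$.

*Step 2: the flux.* Consider the curved slab
$$\Sigma_k=\{(y,s):s+2h-M\varphi_k(y)\in I_k\}.$$
It lies in the two layers below $I_k$. Define
$$J_k^1=-1_{\Sigma_k}\big(\nabla\varphi_k,\ M|\nabla\varphi_k|^2\big),$$
$$J_k^2=\mathbf e\int_{-\infty}^{x_d}(a1_{I_k}-b_k1_{\Sigma_k})\,ds,\qquad J_k^3=\mathbf e\,V_k\int_{-\infty}^{x_d}(1_{\Sigma_k}-1_{I_k})\,ds.$$
The field $J_k^1$ is tangent to $\partial\Sigma_k$, so its divergence is $(b_k-V_k)1_{\Sigma_k}$. The three divergences therefore add up to $(a-V_k)1_{I_k}$.

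Let $\bar J_k^1,\bar J_k^2,\bar J_k^3$ be the same fields built from $\mathbb Ea$. Let $V=V_k$ on layer $k$, and put $J^4=\mathbf e\int_0^{x_d}(V-\mathbb EV)\,ds$. Then
$$J=\sum_k\sum_{j=1}^3(J_k^j-\bar J_k^j)+J^4$$
has divergence $a-\mathbb Ea$.

At most 19 summands are nonzero at any point, and each is $O(\alpha')$. Hence $|J|\le\alpha$, and $J_d+|J|^2/\alpha$ is at most the sum of $v_d+\frac M2|v|^2$ over the summands $v$. We bound these contributions separately.

- For $J_k^1$ the contribution is nonpositive, since $|J_k^1|^2\le2|\nabla\varphi_k|^2$.
- For $J_k^2$ it is nonpositive, since its only component lies in $[-hb_k,0]$.
- For $J_k^3$ and $-\bar J_k^j$ it is $O(h)$, since $V_k$ and $\mathbb Eb_k$ are bounded and $|\nabla\mathbb E\varphi_k|\le C\ell$.
- For $J^4$ it is at most $2\alpha'|x_d|$, by (8).

This proves the pointwise inequality.

*Step 3: integral bounds.* Integration by parts gives
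$$\int|\nabla\varphi_k|^2\,dy\le\int b_k\varphi_k\,dy\le h\int b_k\,dy.$$
Also $|J_k^2|^2\le hb_k$ and $h\sum_k\int b_k\,dy=\int a\le C$. So all terms other than $J^4$ contribute $O(h)$ to $\|J\|_2^2$.

Since $H(h)\le Cnh^2$, (9) shows that $J^4_d(x)$ is a centered sum of independent terms of one sign. Each has size $O(h)$, and their total mean is bounded. Its variance is therefore $O(h)$.

Only finitely many layers contribute near $x_d=0$. Each contributes at most $Ch(1+\int b_k\,dy)$ to the limit superior, and $J^4$ contributes zero. Taking expectations finishes the proof. ∎

For a field on $\mathcal X$, put $\operatorname{tr}J=\limsup_{s\downarrow0}s^{-1}\int_{|z|<s}|J\cdot\nabla z|\,dx$.

**Lemma 3.** *Let $(q_n,q)$ be $(\hat p,p)$ or $(\hat p\hat f,pf)$. Given $\alpha>0$, let $\Lambda$ and then $n$ be large. On an event of probability $1-O(1/n)$ there are fields $J^\pm$ and uniformly bounded functions $g^\pm$ with*
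$$\operatorname{div}J^\pm=q_n-q+g^\pm,\qquad|J^\pm|\le\alpha,$$
$$\pm\nabla z\cdot J^\pm+|J^\pm|^2/\alpha\le\alpha D+Ch\quad\text{in the tube}.$$
*If they are set to zero off this event, then $\mathbb E[\|J^\pm\|_2^2+\|g^\pm\|_2^2+\operatorname{tr}J^\pm]\le Ch$.*

*Proof.* The bounded function $\mathbb Eq_n-q$ has mean zero on every cube. Successive integration in the coordinates writes it as the divergence of a field of size $O(h)$. It remains to treat $q_n-\mathbb Eq_n$.

Use a partition of unity with a bounded number of small charts, each either centered on $S_f$ or disjoint from the tube. Flatten a chart of the first kind by the volume-preserving shear $(y,x_d)\mapsto(y,x_d-g(y))$, with $g$ as in Assumption 1 and $z>0$ above the graph. Apply Lemma 2 to the localized source, with a smaller parameter $\alpha_1$. Pull the resulting field $(\tilde J',\tilde J_d)$ back to
$$J=(\tilde J',\ \tilde J_d+\nabla g\cdot\tilde J').$$
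This preserves the divergence, and
$$\nabla z\cdot J=(1+|\nabla g|^2)^{-1/2}\tilde J_d+O(|z||\tilde J|).$$
In the remaining charts, apply Lemma 2 without a shear.

Multiply each field by a cutoff $\zeta\in[0,1]$ that is supported in the chart and equals one on the support of the localizing function. This preserves the one-sided inequality and adds $\nabla\zeta\cdot J$ to the divergence. These additions form $g^+$. For small $\alpha_1$, the sum of all the fields has the stated properties. Reversing the last coordinate gives $J^-$. ∎

*Proof of Theorem 1(i).* Let $J_1^\pm$ and $J_2^\pm$ be the fields of Lemma 3 for $\hat p$ and $\hat p\hat f$. Define
$$\Psi^\pm=\lambda(t^2J_1^\pm-2tJ_2^\mp),\qquad\Psi=\tfrac{1+\chi}2\Psi^++\tfrac{1-\chi}2\Psi^-.$$
Given $\alpha_2>0$, a small $\alpha$ ensures $|\Psi^\pm|\le\alpha_2$ and, in the tube,
$$\pm\nabla z\cdot\Psi^\pm+|\Psi^\pm|^2/\alpha_2\le\alpha_2D+Ch.$$

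Suppose that $x$ is in the tube and $|t-u^+|<\beta$. Then $\Phi=\frac\nu2\nabla z+O(\sigma+D)$ and $1-\chi\le3\sigma^2+D$. For small $\alpha_2$, Young's inequality gives
$$2\Phi\cdot\Psi+|\Psi|^2\le\nu\nabla z\cdot\Psi^++C|\Psi^+|^2+\big(\tfrac{\nu^2}{64}+C\alpha_2\big)(\sigma^2+D)\le\tfrac{\nu^2}{32}(\sigma^2+D)+Ch.$$
The final bound holds near $u^-$ by symmetry. It holds where $\sigma=1$ because $|\Psi|\le\alpha_2$. By (5), the regular field $(1-Ch)(\Phi+\Psi)$ thus has modulus at most $\nu/2-cD$.

Put
$$G_n=m_n-\operatorname{div}_x(\Phi+\Psi)-\tfrac14|\partial_t(\Phi+\Psi)|^2.$$
Since $\int\hat p=1$, we have $\int\sup_t|\operatorname{div}_x(\Phi+\Psi)|\,dx\le C$. The factor $1-Ch$ therefore costs $O(h)$, and every $\mu$ satisfies
$$E_n(\mu)\ge\iint G_n\,d\mu_x\,dx-Ch.\tag{10}$$

Let $j(x)$ be the sum of the moduli of the four fields and their four remainders $g^\pm$. In $G_n-G$, the term $m_n-m$ cancels against the main part of $\operatorname{div}_x\Psi$. What remains is Lipschitz in $t$ with constant $Cj(x)$. By (6),
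$$G_n(x,t)-G_n(x,u)\ge\tfrac\lambda{4A}(t-u)^2-Cj^2.\tag{11}$$
By (7) and the identity $\partial_t\Phi(x,u)=2\nabla u$,
$$F_n(u)-\int G_n(x,u)\,dx=\int_{\mathcal X\setminus S_f}\Big(\operatorname{div}[\Psi(x,u(x))]+\tfrac14|\partial_t\Psi(x,u)|^2\Big)\,dx.\tag{12}$$
Test the divergence against $\min\{1,\operatorname{dist}(x,S_f)/s\}$ and let $s\downarrow0$. This bounds the right side by $C\sum\operatorname{tr}J+C\|j\|_2^2$, where the sum is over the four fields.

Combining (10)–(12), we obtain a random variable $W\ge0$ with $\mathbb EW\le Ch$ such that, on the event of Lemma 3 and for all $\mu$,
$$\frac\lambda{4A}\iint(t-u)^2\,d\mu_x\,dx\le E_n(\mu)-F_n(u)+W.$$
For a minimizer, $E_n(\hat\mu)\le E_n(\delta_u)\le F_n(u)$. For large $\lambda$, (4) gives $|u-f|\le\eta/2$. Markov's inequality now yields $L(\hat\mu,f)\le CW$.

For $\hat u$, use (3) in place of (1), again after mollifying. The bound $\nu/2-cD$ gives (10) with $\mu=\delta_{\hat u}$ and with
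$$F_n(\hat u)-2c\int_{S_{\hat u}}D\,d\mathscr H^{d-1}$$
on the left. The same argument then applies, since $D\ge c\operatorname{dist}(\cdot,S_f)$.

All losses are bounded on the exceptional event, because comparison with a constant gives $\mathscr H^{d-1}(S_{\hat u})\le\lambda/\nu$. That event contributes $O(1/n)$. ∎

### B.2 Proof of Theorem 1(ii)

Let $H=c_0r_n$, with $c_0$ small. All examples have $Y_i=f(X_i)$.

*Large cells: $h>H/10$.* Put $h'=\min(h,1/10)$. For $a\in\{h'/4,3h'/4\}$, take $f=1\{a<x_1<1/2\}$. Let $p$ be constant on each of the strips $\{0<x_1<a\}$ and $\{a<x_1<h'\}$, giving each mass $h'/2$. Let $p=1$ elsewhere.

The binned data have the same law for both values of $a$. The two regression functions differ by one on a set of volume $h'/2$. So one of the two risks is at least $h'/4$.

*Small cells: $h\le H/10$.* Take $p=1$ and $f=1_B$, where $B$ is a ball of radius $1/4$ and surface area $P$. In (1), use $\Phi=\nu\psi(t)\xi(x)$. Here $\psi$ increases smoothly from $0$ on $[0,1/4]$ to $1$ on $[3/4,1]$, and $\xi$ is a smooth extension of the inner normal with $|\xi|\le1$. This gives
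$$E_n(\mu)\ge\nu P-C(\nu+\nu^2)L(\mu,f).$$
It therefore suffices to construct a piecewise constant function that equals $\hat f$ on all occupied cubes and has expected jump area at most $P-cH$. Its energy bounds both $E_n(\hat\mu)$ and $E_n(\delta_{\hat u})$ from above.

If $d\ge4$, take $\hat f$ itself. Its jump area is at most $2dnh^{d-1}\le P/2$.

If $d=3$, let $s_0=n^{-1/3}$. Call a sample point *near* if it lies within $2H$ of $\partial B$. Call a near point *crowded* if another near point has direction, seen from the center, within angle $3s_0$ of its own.

For each uncrowded near point in $B$, choose a logarithmic cutoff $\psi_i$ on the unit sphere. It equals one within angle $2H$ of the point's direction, vanishes beyond angle $s_0$, and satisfies $\int|\nabla\psi_i|^2\le C/\log n$. These cutoffs have disjoint supports.

Take the indicator of the star-shaped set with radial function
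$$\varrho=\tfrac14-H+2H\sum_i\psi_i,$$
and replace it by $\hat f$ on every cube containing a crowded point. Cubes have diameter less than $H/5$, so the result equals $\hat f$ on every occupied cube.

The radial graph has area at most $\int(\varrho^2+\frac12|\nabla\varrho|^2)$. The expected numbers of near and crowded points are $O(nH)$ and $O(n^2H^2s_0^2)$. The expected jump area is thus at most
$$P-cH+CnH\Big(Hs_0^2+\frac{H^2}{\log n}\Big)+Cn^2H^4s_0^2=P-H\big(c-Cc_0^2-o(1)\big).$$
A small $c_0$ completes the proof. ∎

### B.3 Proof of Theorem 2

Put
$$R=\tfrac23K\rho,\qquad r_0=C_1\Big(\frac{\log n}{n\rho^{(d-1)/2}}\Big)^{2/(d+1)},\qquad\ell=\sqrt{\rho r_0}.$$
We will choose $K$ and $C_1$ large, and then $C_*/C_1$ large. In particular $r_0\le\rho/20$. Note that $nr_0\ell^{d-1}=C_1^{(d+1)/2}\log n$.

*Step 1: cells.* Divide $[0,R^2)$ into equal intervals of length between $Rr_0$ and $2Rr_0$. Cut $B(0,R)$ into the corresponding shells according to $|x|^2$. Each shell has thickness at least $r_0/2$ and outer radius at least $\ell$. Divide it into the Voronoi cells of a maximal $\ell/2$-separated subset. Every resulting cell $Q$ satisfies $|Q|\ge cr_0\ell^{d-1}$, and
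$$|x-x'|\le\ell,\qquad\big||x|^2-|x'|^2\big|\le2Rr_0\qquad(x,x'\in Q).$$

Put $\sigma=(\rho-3r_0)/R$. For $x,x'\in Q$,
$$|x'-(1\pm\sigma)x|^2=(1\pm\sigma)|x'-x|^2\mp\sigma(|x'|^2-|x|^2)+\sigma^2|x|^2\le4\rho r_0+(\rho-3r_0)^2<\rho^2.$$
Hence
$$Q\subset B((1\pm\sigma)x,\rho)\qquad\text{for every }x\in Q.\tag{13}$$

*Step 2: a good event.* Translate this partition to every point of an $r_0$-net of $\mathcal X$. This produces polynomially many cells. Let $N_Q$ be the number of sample points in $Q$. For large $C_1$, with probability at least $1-n^{-2}/2$, all these cells satisfy
$$\frac{n|Q|}{2A}\le N_Q\le2An|Q|,\qquad\Big|\sum_{X_i\in Q}\varepsilon_i\Big|\le\frac\eta4N_Q,\qquad\sum_{X_i\in Q}|\varepsilon_i|\le2AN_Q.\tag{14}$$
The first bound is Chernoff's. The other two follow from Assumption 2(b), conditionally on the design. For the last, take a union bound over the $2^{N_Q}$ choices of signs.

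Intersections of two balls form a Vapnik–Chervonenkis class. So, with probability at least $1-n^{-2}/2$, every such intersection of volume at least $C\log n/n$ contains a sample point. We work on both events.

*Step 3: the deepest violation.* Let $B=B(x_0,3R/2)$, and put
$$t=\sup_Bf+\eta/2,\qquad I=\{i:\hat\theta_i>t\}.$$
Suppose that some $X_i$ with $i\in I$ has depth at least $15r_0$ in $B$. Let $s$ be the largest such depth, attained at $x^*$. We will prove $s\le Cr_0$.

Move from $x_0$ a distance $R/2-r_0$ in the direction of $x^*$, using any direction if $x^*=x_0$. Take a net point within $r_0$ of the result as the origin. Then $B'=B(0,R)$ lies in $B$, and $x^*$ has depth at least $s/5$ in $B'$.

Write $x_0=-g\mathbf e$, with $|\mathbf e|=1$ and $R/4\le g\le R/2$. Put $I'=\{i\in I:X_i\in B'\}$. For $i\in I'$, maximality of $s$ gives
$$(3R/2-s)^2\le|X_i+g\mathbf e|^2\le(3R/2)^2-2g(R-X_i\cdot\mathbf e).$$
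Hence $R-X_i\cdot\mathbf e\le6s$, and
$$|X_i-R\mathbf e|^2\le12Rs\qquad(i\in I').\tag{15}$$

*Step 4: optimality.* Let $U_-$ be the volume of centers $c$ for which $B(c,\rho)$ lies in $B'$ and contains a point indexed by $I'$. Let $U_+$ be the volume of centers for which $B(c,\rho)$ contains a point indexed by $I'$ and all its sample points are indexed by $I$.

Lower the coordinates of $\hat\theta$ in $I'$ at unit speed. On every ball counted by $U_-$, the maximum initially falls at unit speed, and no maximum rises. The minimum can initially fall only on balls counted by $U_+$. The directional derivative of (2) is nonnegative, and $\hat\theta_i>t$ on $I'$. Therefore
$$\kappa U_-+\frac1n\sum_{i\in I'}(t-Y_i)\le\kappa U_+.$$

Call a cell of $B'$ *full* if all its sample points are indexed by $I'$, and *mixed* if some but not all are. Let $v_1$ and $v_2$ be the total volumes of the full and mixed cells. Since $t-Y_i\ge\eta/2-\varepsilon_i$ in $B'$, (14) gives
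$$\kappa U_-+\frac\eta{8A}v_1-4A^2v_2\le\kappa U_+.\tag{16}$$

*Step 5: comparison of volumes.* With $b=Cr_0(Rs)^{(d-1)/2}$, we claim that
$$U_-\ge(1-\sigma)^d(v_1+v_2-b),\qquad U_+\le(1+\sigma)^dv_1+b.\tag{17}$$

Suppose $x$ lies in a full or mixed cell and $|x|\le R-6r_0$. Then $B((1-\sigma)x,\rho)$ lies in $B'$ and, by (13), is counted by $U_-$. By (15), the parts of these cells with $|x|>R-6r_0$ have total volume at most $b$. This proves the first inequality.

Now let $c$ be counted by $U_+$. If $|c|<(1+\sigma)R$, then (13) shows that $c/(1+\sigma)$ lies in a full cell. Otherwise $R+\rho-3r_0\le|c|<R+\rho$. The lens $B(c,\rho)\cap B'$ then has diameter $O(\ell)$, and its closure contains $Rc/|c|$. By (15), the direction of $c$ is within $C\sqrt{s/R}$ of $\mathbf e$. Such centers have volume at most $b$. This proves (17).

Put $\kappa'=\kappa-\eta/(10A)$, which is at least $4A^2$. Since $\sigma\le3/(2K)$, we can choose $K$ so large that
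$$\kappa(1+\sigma)^d-\frac\eta{8A}\le\kappa',\qquad\kappa'(1-\sigma)^{-d}\le\kappa-\frac\eta{20A}.$$
Then (16) and (17) give
$$\kappa U_-\le\kappa'(v_1+v_2)+\kappa b\le\Big(\kappa-\frac\eta{20A}\Big)U_-+2\kappa b.$$
Thus $U_-\le Cr_0(\rho s)^{(d-1)/2}$.

On the other hand, $U_-$ counts every center in $B(x^*,\rho)\cap B(0,R-\rho)$. This lens has thickness at least $\min(s/5,\rho)$, and $s\le K\rho$. Its volume is therefore at least $cs(\rho s)^{(d-1)/2}$. We conclude that $s\le Cr_0$.

*Step 6: extension to $\mathcal X$.* Apply the same argument to $-Y$, and take $C_*/C_1$ large. The claimed bounds then hold for every $\hat\theta_i$ with $X_i\in B''$, where $B''$ is $B$ with its radius reduced by $r(\rho)/2$.

Let $x$ have depth at least $r(\rho)$ in $B$. Every $\rho$-ball containing $x$ meets $B''$ in a lens of thickness at least $r(\rho)/2$. By Step 2, this lens contains a sample point, which gives the upper bound on $\tilde u_\rho(x)$. At least one $\rho$-ball containing $x$ lies entirely in $B''$, which gives the lower bound. ∎

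### B.4 Proof of Theorem 3

Write $r=r(\rho)$ and $R=K\rho$. Then $e_n\le r\le C(\log n/n)^{1/d}$. Let $x$ be at distance $D\ge2r$ from $S_f$. We find a ball of radius $R$ that misses $S_f$ and contains $x$ at depth at least $r$.

If $D\ge R$, take $B(x,R)$. Otherwise write $x=y+D\mathbf n$, where $y\in S_f$ is nearest to $x$ and $\mathbf n$ is a unit normal at $y$. Take the ball of radius $R$ centered at $y+(R+D/2)\mathbf n$. It contains $x$ at depth $D/2$.

Any point $y'$ of this ball has height $H=(y'-y)\cdot\mathbf n\ge r$ and satisfies $|y'-y|^2\le3RH$. If $y'\in S_f$, Assumption 1 gives $H\le A(3RH)^{\gamma/2}$, and hence
$$H^{(2-\gamma)/\gamma}\le3A^2R<\rho/\rho_0\le e_n^{(2-\gamma)/\gamma}.$$
This is impossible, since $H\ge e_n$. So the ball misses $S_f$.

The oscillation of $f$ on the ball is at most $2AR\le\eta/2$. Theorem 2 now gives $|\tilde u_\rho(x)-f(x)|\le\eta$.

If $\operatorname{dist}(x,S_f)>7r$, the oscillation of $\tilde u_\rho$ on $B(x,5r)$ is at most $2\eta+10Ar<\delta/2$. Thus $x\notin\hat S_\rho$.

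If $x\in S_f$, the points $x\pm4r\mathbf n$ are at distance at least $2r$ from $S_f$ for large $n$. The estimates at these points differ by at least $\delta-8Ar-2\eta>\delta/2$. Thus $x\in\hat S_\rho$. ∎

### B.5 Proof of Proposition 1

Take $p=1$ and $Y_i=f(X_i)$, where $f$ is the indicator of a perturbation of $\{0<x_d<1/2\}$. On one face, place about $\ell^{1-d}$ disjoint smooth bumps of width $\ell$ and height $c\ell^\gamma$. Include each independently with probability $1/2$. Every resulting function satisfies Assumption 1.

Choose $\ell$ so that each bump has volume $c_1\log n/n$. Then $\ell^\gamma\asymp e_n$. For small $c_1$, the expected number of bump regions containing no sample point diverges. These events are pairwise negatively correlated, so at least one occurs with probability tending to one.

Given the data and all other bumps, the first empty bump is present with probability $1/2$. The two possible jump sets are at Hausdorff distance at least $c\ell^\gamma$. Every estimator therefore errs by at least half this distance with probability at least $1/2-o(1)$. ∎

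### B.6 Proof of Corollary 1

There are $O(\log n)$ radii in the list. Theorem 3 therefore holds for all those below $\rho_\gamma$ simultaneously, with probability $1-O(n^{-2}\log n)$. Let $\rho^\circ$ be the largest of them. It passes the selection test, so $\hat\rho\ge\rho^\circ$. Hence
$$d_H(\hat S,S_f)\le14r(\rho^\circ)\le Ce_n.$$

Since $e_n=o(\tau_n)$, every cube used in $\hat\Delta(x)$ misses $S_f$. Both sides are represented, by the cubes containing $\pi x\pm2d\tau_n\mathbf n$. On each cube used, $f$ is within $C\tau_n$ of the corresponding trace at $\pi x$.

By Chernoff's bound and Assumption 2(b), with probability at least $1-n^{-2}$, the mean error in every cube is at most $C(\log n/(n\tau_n^d))^{1/2}\le C\tau_n$ in modulus. The second claim follows. ∎
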